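\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bd}{\bar\delta}
\newcommand{\bh}{\bar h}
\newcommand{\eps}{\varepsilon}
\newcommand{\hn}[1]{\left\|#1\right\|_{\cH}}
\newcommand{\ept}{\eps^{\mathrm{pt}}}
\newcommand{\eenv}{\eps^{\mathrm{env}}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE\bf Robust Uncertainty Bounds in Reproducing Kernel Hilbert Spaces: Convex Programs of Optimal, Data-Independent Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The task of bounding a function of known maximal RKHS norm from samples with bounded noise is studied. The tightest bounds are known to be the values of a convex program with one variable per input location. We show that a number of samples independent of the dataset is enough. The smaller program still gives valid bounds, and these are at least as tight as the optimal ones for a noise level enlarged by $\eps$. For a single query and any continuous kernel, the best $\eps$ attainable with $m$ samples is determined, up to absolute constants in $\eps$ and $m$, by the Kolmogorov widths of the kernel. For all queries at once and a radial kernel, a one-pass rule attains the optimal order at every fixed positive noise level. For Mat\'ern kernels the dependence on the noise level is also determined. With the squared-exponential kernel in dimension $n$, one query takes $\Theta((\log\eps^{-1}/\log\log\eps^{-1})^n)$ samples, whereas the whole envelope takes $\Theta(\eps^{-n/2})$.
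\end{abstract}

\section{Introduction}

We ask how large a convex program has to be in order to bound the values of an unknown function from noisy samples. The function belongs to a ball of a reproducing kernel Hilbert space (RKHS), and the only knowledge about the noise is a limit on its magnitude. Inputs may be clustered or generated by feedback, and the noise may be biased. This is the usual setting of set membership identification \cite{milanese}. Under such weak hypotheses a single sample can decide the value of a bound, so the data cannot simply be averaged or subsampled at random.

Error bounds for noise-free kernel interpolation are classical \cite{wendland}, and closed-form but conservative bounds are available under bounded noise \cite{maddalena,reed}. Scharnhorst, Maddalena, Jiang and Jones \cite[Theorem~1]{source} proved that the tightest bound is the value of a quadratically constrained linear program (QCLP) with one variable for each input location and one for the query. Lahr et al.\ obtained an exact formula for energy-bounded noise \cite{lahr25}, and later for multi-output functions with noise in an intersection of ellipsoids \cite{lahr26}. All these exact formulations involve the kernel matrix of the entire dataset. Sparse representations of the bounds were proposed as a topic for future work in \cite[Section~VII]{source}. To our knowledge, the number of samples that such a representation requires has not been determined.

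\textbf{Contributions:} We strengthen the finite-dimensional equivalence of \cite{source} by making the dimension independent of the data. The same QCLP is posed on a subset of the samples, with the same norm and noise bounds, so its output remains a guaranteed enclosure. Its conservatism is at most that of enlarging the noise bound by a tolerance $\eps$. Such a tolerance cannot be avoided (Remark~\ref{rem.necessity}). We find the optimal trade-off between $\eps$ and the size of the subset in three situations.
\begin{itemize}
\item Theorem~\ref{thm.main} treats one query point, every continuous kernel and every noise level.
\item Theorem~\ref{thm.env} treats all query points at once, for radial kernels. The subset is found in one pass over the data. The lower bound extends to the number of bits in any representation of the envelope.
\item Theorem~\ref{thm.matern} gives, for Mat\'ern kernels, the sharp joint dependence on the subset size, the norm bound and the noise bound.
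\end{itemize}

\textbf{Relevance for automatic control:} A controller that learns on-line collects data without limit, but has fixed memory and a fixed time per step. Theorem~\ref{thm.env} allows the size of its programs, and the resulting loss of tightness, to be set before any data are seen. The guarantee concerns the whole set of unfalsified models. It therefore also covers worst-case quantities that are nonlinear in the model, such as multi-step predictions.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. $|S|$ is the cardinality of a finite set and $|E|$ the length of an interval. We write $k_x=k(x,\cdot)$, $K_{XX}$ for the kernel matrix of a finite set $X$, and $\Pi_V$ for the orthogonal projection onto $V$. The relation $a\lesssim b$ means $a\le Ab$ for a constant $A$ that depends only on the kernel and the dimension $n$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

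\section{Preliminary: Kernels, widths and spectra}

Let $\Omega\subset\R^n$ be compact, and let $k$ be a continuous positive-semidefinite kernel on $\Omega$ with RKHS $\cH$, so that $f(x)=\langle f,k_x\rangle_\cH$. The Kolmogorov widths of the kernel are the non-increasing numbers
\begin{equation}
w_N=\inf_{V\subset\cH,\ \dim V\le N}\ \max_{x\in\Omega}\ \dist(k_x,V),\qquad N=0,1,\dots
\end{equation}
where $V$ ranges over linear subspaces. When $V$ is spanned by kernel functions, $\dist(k_x,V)$ is the power function of their centers.

We call $k$ \emph{radial} if $\Omega=[0,1]^n$ and
\begin{equation}
k(x,x')=\int\cos\big(\xi^\top(x-x')\big)\,d\mu(\xi),
\end{equation}
where $\mu$ is a rotation-invariant probability measure on $\R^{n'}\supset\R^n$, $n'=\max\{n,2\}$, other than the point mass at zero. For $n\ge2$, Bochner's theorem shows that this covers every non-constant continuous positive-semidefinite kernel on $\R^n$ that depends only on $\|x-x'\|$ and has $k(x,x)=1$. For every $n$ it covers the squared-exponential kernel and the Mat\'ern kernel of smoothness $\tau>0$. The latter has $d\mu\propto(\kappa^2+\|\xi\|^2)^{-\tau-n'/2}d\xi$ with $\kappa>0$.

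For a radial kernel, $\cH$ consists of the restrictions to $\Omega$ of the functions
\begin{equation}
f(x)=\int\big(a_1(\xi)\cos\xi^\top x+a_2(\xi)\sin\xi^\top x\big)\,d\mu(\xi),\qquad a\in L^2(\mu;\R^2),
\label{eq.rep}
\end{equation}
and $\hn f$ is the least norm of a representing $a$ \cite[Theorem~4.21]{steinwart}. Take this minimal $a$, and let $f^\Xi:\R^n\to\R$ be the integral \eqref{eq.rep} restricted to a set $\Xi$ of frequencies. By the Cauchy--Schwarz inequality, every derivative of order $j$ along unit directions satisfies
\begin{equation}
|\partial^jf^\Xi(x)|\le\hn f\Big(\int_\Xi\|\xi\|^{2j}d\mu\Big)^{1/2},
\label{eq.band}
\end{equation}
provided that $j=0$ or $\Xi$ is bounded. Finally, for $0<h\le\bh\le\infty$ we define
\begin{equation}
\omega(h,\bh)^2=\int_{\|\xi\|\ge1/\bh}\min\{1,h^4\|\xi\|^4\}\,d\mu(\xi),\qquad \omega(h)=\omega(h,\infty).
\end{equation}
The function $\omega(h)$ acts as a second-order modulus of smoothness. It is positive and non-decreasing, and $\omega(h)/h^2$ is non-increasing.

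\section{Optimal bounds from a fixed number of samples}

The main results are stated in this section. We recall the exact program, define what it means to reduce it, and find the optimal reduction for one query. The entire envelope and the role of the noise level are treated afterwards.

The data are pairs $(x_i,y_i)\in\Omega\times\R$, $i\in I=\{1,\dots,d\}$. Inputs may be repeated. Two constants $\Gamma>0$ and $\bd\ge0$ are given.

\begin{assumption}
\label{as.data}
There is a ground-truth $f^\star\in\cH$ with $\hn{f^\star}\le\Gamma$ and $|f^\star(x_i)-y_i|\le\bd$ for all $i\in I$.
\end{assumption}

Datasets with this property are called \emph{admissible}. For $T\subset I$ and $\eta\ge\bd$, let
\[
\cF_T(\eta)=\{f\in\cH:\ \hn f\le\Gamma,\ |f(x_i)-y_i|\le\eta\ \ \forall i\in T\}.
\]
The variational problem $\mathds P0$ and its lower counterpart are
\begin{equation}
C_T(x;\eta)=\sup_{f\in\cF_T(\eta)}f(x),\qquad B_T(x;\eta)=\inf_{f\in\cF_T(\eta)}f(x).
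\end{equation}
They define the interval $E_T(x;\eta)=[B_T(x;\eta),C_T(x;\eta)]$. The optimal uncertainty envelope is $x\mapsto E_I(x;\bd)$.

Put $\mathds X=\{x_i:i\in T\}\cup\{x\}$. By \cite[Theorem~1]{source}, or \cite[Lemma~1]{lahr26} when the kernel matrix is singular, $C_T(x;\eta)$ is the value of the QCLP $\mathds P1$
\begin{equation}
\max_{c\,\in\,\mathrm{range}(K_{\mathds{XX}})}\big\{c_x:\ c^\top K_{\mathds{XX}}^\dagger c\le\Gamma^2,\ \ |c_{x_i}-y_i|\le\eta\ \ \forall i\in T\big\},
\end{equation}
where $c$ is indexed by $\mathds X$ and $\dagger$ denotes the pseudo-inverse. This program has at most $|T|+1$ variables.

We call $S\subset I$ an \emph{$\eps$-reduction at $x$} if the last inclusion holds in
\begin{equation}
f^\star(x)\in E_I(x;\bd)\subset E_S(x;\bd)\subset E_I(x;\bd+\eps).
\label{eq.sandwich}
\end{equation}
The other two relations hold for every $S$. The equivalence of \cite{source} corresponds to $S=I$ and $\eps=0$. Let $\ept_m$ be the infimum of all $\eps\ge0$ such that every admissible dataset, of any size, has at every $x\in\Omega$ an $\eps$-reduction with at most $m$ samples.

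\begin{theorem}{\normalfont\textbf{(Equivalence in data-independent dimension):}}
\label{thm.main}
The following statements hold for every continuous positive-semidefinite kernel, every $\Gamma>0$ and every $\bd\ge0$.
\begin{enumerate}
\item[(i)] Let $N\ge0$ and $\eps>\Gamma w_N\sqrt{2/(N+2)}$. Every admissible dataset has, at every $x\in\Omega$, an $\eps$-reduction with fewer than $6(N+2)$ samples.
\item[(ii)] Let $m\ge1$ and suppose that $\eps=\Gamma w_{263m}/(725\sqrt m)$ is positive. There are an admissible dataset and a point $x$ such that $|E_S(x;\bd)|>2\,|E_I(x;\bd+\eps)|$ for every $S$ with $|S|\le m$.
\end{enumerate}
In particular, for $m\ge12$,
\begin{equation}
\frac{\Gamma\,w_{263m}}{725\sqrt m}\ \le\ \ept_m\ \le\ \frac{5\,\Gamma\,w_{\lfloor m/6\rfloor-2}}{\sqrt m}.
\label{eq.main}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app.main}. For (i), an optimal dual vector of the problem with noise level $\bd+\eps$ is made sparse. The error this causes is proportional to the $1$-norm of the vector, and so is the gain from lowering the noise level to $\bd$. The two cancel, which is why no bound on the multipliers and no separation of the inputs is needed. For (ii), we construct data that use up the whole norm budget, while any $m$ samples account for at most half of $\Gamma^2$.

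If the noise bound has some slack, \eqref{eq.sandwich} also gives a multiplicative comparison with the optimal envelope itself.

\begin{proposition}{\normalfont\textbf{(Relative width):}}
Suppose that $|f^\star(x_i)-y_i|\le\bd-\sigma$ for all $i$, where $\sigma>0$. Every $\eps$-reduction $S$ at $x$ satisfies $|E_S(x;\bd)|\le(1+\eps/\sigma)\,|E_I(x;\bd)|$.
\end{proposition}
\begin{proof}
Let $t=\sigma/(\sigma+\eps)$ and $f\in\cF_I(\bd+\eps)$. The function $(1-t)f^\star+tf$ has norm at most $\Gamma$ and residuals at most $(1-t)(\bd-\sigma)+t(\bd+\eps)=\bd$. Hence $t\,|E_I(x;\bd+\eps)|\le|E_I(x;\bd)|$, and \eqref{eq.sandwich} applies.
\end{proof}

\begin{remark}\textbf{(On the need for a tolerance):}
\label{rem.necessity}
Without slack, no fixed number of samples approximates $E_I(x;\bd)$ itself, even additively. For each Mat\'ern kernel there is $c>0$ with the following property. For every $m$, some admissible dataset has $|E_I(0;\bd)|=0$, whereas $|E_S(0;\bd)|\ge c\,\Gamma$ for all $|S|\le m$. This is shown at the end of Appendix~\ref{app.main}.
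\end{remark}

\subsection{One subset for the entire envelope}

The subset in Theorem~\ref{thm.main} depends on the query. Define $\eenv_m$ like $\ept_m$, but require one subset to be an $\eps$-reduction at all $x\in\Omega$. A sufficient condition for this is
\begin{equation}
\cF_S(\bd)\subset\cF_I(\bd+\eps).
\label{eq.strong}
\end{equation}

\begin{theorem}{\normalfont\textbf{(Equivalence at all queries):}}
\label{thm.env}
Let $k$ be radial.
\begin{enumerate}
\item[(i)] Let $0<h\le1$, $L=\Gamma\omega(h)/h^2$ and $\ell=\omega(1)^{-1/2}$. On any dataset, Algorithm~\ref{alg} returns a set $S$ of at most $2\lceil\sqrt n(1+\ell)/(2h)\rceil^n$ samples such that
\begin{equation}
\max_{i\in I}|f(x_i)-y_i|\le\max_{i\in S}|f(x_i)-y_i|+4\Gamma\omega(h)\qquad\text{whenever }\hn f\le\Gamma.
\label{eq.residual}
\end{equation}
Thus \eqref{eq.strong} holds with $\eps=4\Gamma\omega(h)$, for all noise levels at once.
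\item[(ii)] There are $c_n>0$, depending only on $n$, and $A$, depending only on $n$ and $\omega(1)$, such that for all $m\ge1$
\begin{equation}
c_n\min\{\Gamma,\bd\}\,\omega(m^{-1/n})\ \le\ \eenv_m\ \le\ A\,\Gamma\,\omega(m^{-1/n}).
\label{eq.env}
\end{equation}
\item[(iii)] Let $\eps\ge0$ be smaller than the left side of \eqref{eq.env}. Suppose that every admissible dataset is encoded by a bit string of one fixed length, from which a function $\hat C$ with $C_I(\cdot\,;\bd)\le\hat C\le C_I(\cdot\,;\bd+\eps)$ can be decoded. Then this length exceeds $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app.env}.
\end{proof}

For fixed $\Gamma$ and $\bd>0$, the two sides of \eqref{eq.env} have the same order in $m$. Since $\omega(h)\ge\omega(1)h^2$ for $h\le1$, the rate is never better than $m^{-2/n}$, however smooth the kernel is. By (iii), the same obstruction applies to the storage needed by pseudo-inputs, random features or any other surrogate for the envelope.

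\subsection{The influence of the noise level}

The two sides of \eqref{eq.env} separate when $\bd\ll\Gamma$. The next result closes this gap for Mat\'ern kernels, including the noise-free case.

\begin{theorem}{\normalfont\textbf{(Sharp dependence on the noise):}}
\label{thm.matern}
Let $k$ be a Mat\'ern kernel of smoothness $\tau$. Uniformly over $0\le\bd\le\Gamma$ and $m\ge1$, with $h=m^{-1/n}$,
\begin{equation}
\eenv_m\asymp
\begin{cases}
\Gamma h^\tau,&\tau<2,\\[2pt]
\Gamma h^2\sqrt{\log\big(2+\bd/(\Gamma h^2)\big)},&\tau=2,\\[2pt]
\Gamma h^\tau+\bd^{\,1-2/\tau}\,\Gamma^{2/\tau}h^2,&\tau>2.
\end{cases}
\label{eq.matern}
\end{equation}
The upper bound is attained by subsets that satisfy \eqref{eq.strong}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app.matern}.
\end{proof}

For $\tau>2$, the tolerance thus falls at the rate $m^{-\tau/n}$ until it reaches the noise level, and at the rate $m^{-2/n}$ from then on. The difficulty in the proof is that the inputs are arbitrary. The difference of two consistent models is small at the samples, but its derivatives can be large if the samples cluster or lie near an algebraic set. We control these derivatives after a change of variables adapted to the data.

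\section{Efficient computation}

Algorithm~\ref{alg} has parameters $L,\ell,h>0$. Divide $[-\ell/2,1+\ell/2]^n$ into $\lceil\sqrt n(1+\ell)/(2h)\rceil^n$ equal cubes and let $Z$ be the set of their centers. Every point of the large cube is within distance $h$ of $Z$. For each center, the algorithm keeps the first sample touched by a paraboloid approaching the data from below, and the first one touched from above.

\begin{algorithm}[htbp]
\caption{One-pass sample selection}
\label{alg}
\KwIn{samples $(x_i,y_i)$, $i\in I$, and parameters $L,\ell,h$}
\For{each incoming sample and each $z\in Z$}{
update $i_+(z)$, an index minimizing $y_i+L\|x_i-z\|^2$ over the samples seen so far\;
update $i_-(z)$, an index minimizing $-y_i+L\|x_i-z\|^2$ over the samples seen so far\;}
\KwResult{$S=\{i_+(z),\,i_-(z):z\in Z\}$}
\end{algorithm}

The memory and the work per sample are $O(n|Z|)$. No kernel matrix is formed and $\bd$ is not used, so the noise bound can be revised after samples have been discarded.

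\begin{remark}\textbf{(On combining the reductions):}
The construction behind Theorem~\ref{thm.main} needs a subspace that nearly attains $w_N$, and a dual solution for the dataset being reduced. For radial kernels it can be applied to the output of Algorithm~\ref{alg}. By \eqref{eq.residual} the two tolerances add, and all programs that have to be solved are then of size bounded independently of $d$.
\end{remark}

\section{On the connections with coresets and quadrature}

Subsets whose size is of order $\eps^{-2}$ are familiar from Maurey's lemma \cite{pisier}, dimension-free Helly theorems \cite{adiprasito} and margin-based sample compression \cite{hanneke}. Theorem~\ref{thm.main} gives this order if $w_N$ is replaced by $w_0$. Faster sparse approximation of convex combinations is known for smooth dictionaries \cite{siegel} and in quadrature with positive weights \cite{hayakawa,nsu}. Lemma~\ref{lem.sparse} is a tool of this type, and its proof is a deterministic variant of the rounding idea in \cite{bansal}. We claim no novelty for it. The contribution of Theorem~\ref{thm.main} is the passage to worst-case bounds, together with a converse for every kernel.

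For exact data, subsets with a small power function can be selected greedily \cite{santin} or by maximizing a Gram determinant \cite{nu}. The upper bound of Theorem~\ref{thm.matern} at $\bd=0$ is the classical interpolation rate of this line of work. We borrow the determinant argument for our lower bound and combine it with restricted invertibility \cite{spielman}. These selection methods ignore the outputs, which is no longer possible under noise: among samples at one input, only the largest and smallest outputs matter.

Algorithm~\ref{alg} adapts the polytope approximations of Dudley \cite{dudley} and of Bronshtein and Ivanov \cite{bronshtein}, which also underlie geometric coresets \cite{agarwal}. Applied in a feature space, those results have an exponent that grows with the number of features. Here the construction is carried out in the input space, after a frequency cut-off.

\section{Examples}

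\textbf{Example 1:} Let $k$ be a Mat\'ern kernel. On a uniform grid of spacing $h$, its power function is $\lesssim h^\tau$ and the least eigenvalue of its kernel matrix is $\gtrsim h^{2\tau}$ \cite[Chapters~11 and 12]{wendland}. For $2N$ points $x_i$, the squared distances of the $k_{x_i}$ to an $N$-dimensional subspace add up to at least the sum of the $N$ smallest eigenvalues. Hence $w_N\asymp N^{-\tau/n}$. Inverting \eqref{eq.main} and \eqref{eq.matern} gives the orders of the numbers of samples that are necessary and sufficient, for $\bd\le\Gamma$ and small $\eps/\Gamma$.
\begin{center}
\begin{tabular}{lll}
\toprule
Smoothness & One query & Entire envelope\\
\midrule
$\tau<2$ & $(\Gamma/\eps)^{2n/(2\tau+n)}$ & $(\Gamma/\eps)^{n/\tau}$\\[2pt]
$\tau=2$ & $(\Gamma/\eps)^{2n/(4+n)}$ & $(\Gamma/\eps)^{n/2}\log^{n/4}(2+\bd/\eps)$\\[2pt]
$\tau>2$ & $(\Gamma/\eps)^{2n/(2\tau+n)}$ & $\big(\Gamma/(\bd+\eps)\big)^{n/\tau}(1+\bd/\eps)^{n/2}$\\
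\bottomrule
\end{tabular}
\end{center}

\textbf{Example 2:} Let $k(x,x')=e^{-\|x-x'\|^2/2}$ on $[0,1]^n$; other lengthscales change only constants. The functions $e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\cH$ \cite[Section~4.4]{steinwart}. Projecting onto those of total degree below $r$ gives $w_{r^n}^2\le n^r/r!$.

Conversely, let $\dim V<(r+1)^n$. Some unit vector $f=e^{-\|x\|^2/2}p(x)$, with $p$ of degree at most $r$ in each variable, is orthogonal to $V$. One coefficient of $p$ has modulus at least $((r+1)!)^{-n/2}$, while all coefficients are bounded by $e^{O(r)}\max_\Omega|p|$. Thus $\max_x\dist(k_x,V)\ge\max_\Omega|f|\ge e^{-O(r\log r)}$.

It follows that $\log(1/w_N)\asymp N^{1/n}\log N$ for large $N$. By Theorem~\ref{thm.main}, as $\eps/\Gamma\to0$, the number of samples for one query has the exact order
\[
\big(\log(\Gamma/\eps)/\log\log(\Gamma/\eps)\big)^n.
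\]
For the envelope we have $\omega(h)\asymp h^2$ for $h\le1$. If $\bd\le\Gamma$ and $\eps/\bd$ is small, the required number $m$ therefore satisfies, for every $\theta>0$,
\[
(\bd/\eps)^{n/2}\ \lesssim\ m\ \le\ A_\theta\,(\Gamma/\bd)^\theta\,(\bd/\eps)^{n/2}.
\]
The lower bound is Theorem~\ref{thm.env}. The upper bound is Theorem~\ref{thm.matern} with $\tau$ large, because $\cH$ embeds continuously in every Mat\'ern space and \eqref{eq.strong} passes to subsets of a ball.

\section{Final remarks and future directions}

The program that defines the optimal RKHS bounds can be replaced by one whose size depends only on the prior information and on a tolerance in the noise level. We determined this size for one query and every continuous kernel, and for all queries and radial kernels.

Several questions remain. We have no matching bounds for the entire envelope when the kernel is not radial. For the squared-exponential kernel, the dependence of the subset size on $\Gamma/\bd$ is shown to be subpolynomial but is not determined. Noise constraints that couple different samples, as in \cite{lahr25,lahr26}, are not covered. Lastly, the constants were not optimized, and those for the envelope grow with $n$.

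\appendices

\section{Auxiliary results}

Two published theorems are used in the following forms.

\emph{Restricted invertibility} (\cite{spielman}, with parameter $1/2$). For a non-zero $P\in\R^{q\times q}$, the matrix $P^\top P$ has a principal submatrix of order at least $\lfloor\|P\|_F^2/(4\|P\|^2)\rfloor$ whose least eigenvalue is at least $\|P\|_F^2/(4q)$. Here $\|\cdot\|_F$ is the Frobenius norm.

\emph{The Yomdin--Gromov lemma} \cite{gromov,binyamini}. Let $W\subset[-1,1]^q$ be a semialgebraic set of dimension at most $n$, defined by polynomial equations and inequalities whose degrees sum to at most $b$. Then $W$ is covered by the images of at most $J$ maps $\phi:(0,1)^n\to W$ of class $C^2$, whose partial derivatives up to order two are bounded by $J$. The constant $J$ depends only on $q$, $n$ and $b$, and not on the coefficients of the polynomials.

\begin{lemma}{\normalfont\textbf{(Sparse weights):}}
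\label{lem.sparse}
Let $r_1,\dots,r_d\in\cH$ have norm at most $R$. Let $M\in\R^{q\times d}$ have a row of ones, and let $p\in\R^d$ be a probability vector. There is a probability vector $u$ with fewer than $3q$ non-zero entries, supported within the support of $p$, such that $Mu=Mp$ and $\hn{\sum_i(u_i-p_i)r_i}\le R\sqrt{2/q}$.
\end{lemma}
\begin{proof}
Let $I_0=\{i:0<p_i<1/q\}$. Let $Q$ be the polytope of all $u$ with $Mu=Mp$, $u_i=p_i$ for $i\notin I_0$, and $0\le u_i\le1/q$ for $i\in I_0$. Its members are probability vectors. Define
\[
\Phi(u)=\Big\|\sum_i(u_i-p_i)r_i\Big\|_\cH^2-2R^2\sum_{i\in I_0}u_i^2
\]
and start from $u=p$, where $\Phi\le0$.

Suppose that $T=\{i\in I_0:0<u_i<1/q\}$ has at least $2q$ elements. The vectors supported on $T$ and annihilated by $M$ form a subspace of dimension at least $|T|/2$. The positive-semidefinite form $v\mapsto\hn{\sum_iv_ir_i}^2$ has trace at most $|T|R^2$ on $\R^T$, hence also on this subspace. The subspace therefore contains a unit vector $v$ with $\hn{\sum_iv_ir_i}^2\le2R^2$. Then $\Phi$ is concave on the segment $Q\cap(u+\R v)$, so we can move to one of its endpoints without increasing $\Phi$. This removes at least one index from $T$ and adds none.

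After finitely many moves, $|T|<2q$. The non-zero entries outside $T$ are at least $1/q$, so there are at most $q$ of them. The norm bound follows from $\Phi(u)\le0$ and $\sum_{i\in I_0}u_i^2\le1/q$.
\end{proof}

\begin{lemma}{\normalfont\textbf{(Selection by paraboloids):}}
\label{lem.select}
Let $U$ be $[0,1]^n$ or $(0,1)^n$, and let $S$ be the output of Algorithm~\ref{alg} on samples $(v_i,y_i)\in U\times\R$, $i\in I$. If $g\in C^2(U)$ satisfies $\|\nabla g\|\le\ell L$ and $\|\nabla^2g\|\le L$ on $U$, then
\[
\max_{i\in I}|g(v_i)-y_i|\le\max_{j\in S}|g(v_j)-y_j|+2Lh^2.
\]
\end{lemma}
\begin{proof}
Fix $i$. The point $z^\ast=v_i+\nabla g(v_i)/(2L)$ lies in $[-\ell/2,1+\ell/2]^n$. Choose $z\in Z$ with $\|z-z^\ast\|\le h$, and put $j=i_+(z)$. The function $\psi(v)=g(v)+L\|v-z\|^2$ is $L$-strongly convex, and $\nabla\psi(v_i)=2L(z^\ast-z)$. Hence
\[
\psi(v_j)\ge\psi(v_i)-2Lh\|v_j-v_i\|+\tfrac L2\|v_j-v_i\|^2\ge\psi(v_i)-2Lh^2.
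\]
By the choice of $j$,
\[
g(v_i)-y_i=\psi(v_i)-\big(y_i+L\|v_i-z\|^2\big)\le\psi(v_j)+2Lh^2-\big(y_j+L\|v_j-z\|^2\big)=g(v_j)-y_j+2Lh^2.
\]
The same argument with $-g$, $-y_i$ and $i_-$ bounds $y_i-g(v_i)$.
\end{proof}

\begin{lemma}{\normalfont\textbf{(Lower bounds from peaks):}}
\label{lem.peak}
Let $\Omega=[0,1]^n$ and $h=m^{-1/n}$. Suppose that every translate of $\varphi:\R^n\to\R$ restricts to a member of $\cH$ of norm at most $\Gamma$. Suppose also that, for some $u\in\R$ and $\gamma>0$,
\[
\varphi(0)\ge u+\gamma,\qquad u-2\bd\le\varphi(v)\le u\quad\text{for }\|v\|\ge h.
\]
Then $\eenv_m\ge\gamma$, and the conclusion of Theorem~\ref{thm.env}(iii) holds for every $\eps<\gamma$.
\end{lemma}
\begin{proof}
The grid $X=\Omega\cap h\mathbb Z^n$ has more than $m$ points. Give each of them the output $u-\bd$. A translate of $\varphi$ centered far from $\Omega$ shows that this dataset and all its subsets $T$ are admissible.

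Let $\eps<\gamma$. If $z\in T$, the constraint at $z$ gives $C_T(z;\bd+\eps)\le u+\eps$. If $z\in X\setminus T$, then $\varphi(\cdot-z)\in\cF_T(\bd)$, so $C_T(z;\bd)\ge u+\gamma>u+\eps$. Thus no proper subset of $X$ is an $\eps$-reduction of $X$ at all points. Moreover, the function decoded for the dataset $T$ determines $T=\{z\in X:\hat C(z)\le u+\eps\}$. Distinct subsets therefore need distinct strings.
\end{proof}

\begin{lemma}{\normalfont\textbf{(Radial peaks):}}
\label{lem.radial}
Let $k$ be radial and $\omega=\omega(h,\bh)>0$. The function
\[
b(v)=\frac1\omega\int_{\|\xi\|\ge1/\bh}\min\{1,h^2\|\xi\|^2\}\cos(\xi^\top v)\,d\mu(\xi)
\]
has translates of norm at most one and satisfies $|b|\le b(0)\le\mu(\|\xi\|\ge1/\bh)^{1/2}$. Moreover, $b(0)-b(v)\ge c_n\omega$ for $\|v\|\ge h$, where $c_n>0$ depends only on $n$. Consequently, if $0<\beta\le\Gamma$ and $\beta b(0)\le\bd$, then $\varphi=\beta b$ meets the conditions of Lemma~\ref{lem.peak} with $\gamma=c_n\beta\omega$.
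\end{lemma}
\begin{proof}
The first claims follow from \eqref{eq.rep}, the addition formula for the cosine and the Cauchy--Schwarz inequality.

Let $\psi(t)$ be the mean of $1-\cos(t\theta_1)$ for $\theta$ uniform on the unit sphere of $\R^{n'}$. Since $n'\ge2$, the coordinate $\theta_1$ has a density. So $\psi$ is continuous and positive on $(0,\infty)$, and tends to $1$ at infinity by the Riemann--Lebesgue lemma. Also $\psi(t)/t^2\to1/(2n')$ as $t\to0$. Hence $\psi(t)\ge c_n\min\{1,t^2\}$. For $\|v\|\ge h$, rotation invariance gives
\[
b(0)-b(v)=\frac1\omega\int_{\|\xi\|\ge1/\bh}\min\{1,h^2\|\xi\|^2\}\,\psi(\|v\|\,\|\xi\|)\,d\mu\ge c_n\omega.
\]
For the last claim take $u=\beta b(0)-\gamma$. Then $u\le\bd$, and so $\varphi\ge-\bd\ge u-2\bd$.
\end{proof}

\section{Derivations}

\subsection{Proof of Theorem~\ref{thm.main}}
\label{app.main}

\emph{Part (i).} For $\nu\in\R^d$ and $\eta\ge\bd$, put
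\[
G_\eta(\nu)=\Gamma\Big\|k_x-\sum_i\nu_ik_{x_i}\Big\|_\cH+y^\top\nu+\eta\|\nu\|_1.
\]
This is the dual objective of \cite[Section~IV]{source} with its scalar multiplier eliminated. It is the maximum over $\hn f\le\Gamma$ of
\[
f(x)+\sum_i\nu_i\big(y_i-f(x_i)\big)+\eta\|\nu\|_1.
\]
In particular,
\begin{equation}
C_T(x;\eta)\le G_\eta(\nu)\qquad\text{whenever $\nu$ is supported on $T$.}
\label{eq.weak}
\end{equation}
The infimum of the same expression over $\nu$ is $f(x)$ if $f\in\cF_I(\eta)$, and $-\infty$ otherwise. The ball is weakly compact, so Sion's minimax theorem gives $C_I(x;\eta)=\inf_\nu G_\eta(\nu)$. For $\eta=\bd+\eps$ the infimum is attained, because $G_{\bd+\eps}(\nu)\ge f^\star(x)+\eps\|\nu\|_1$ by \eqref{eq.weak}. Let $\nu$ be a minimizer.

Set $q=N+2$. Choose $V$ with $\dim V\le N$ such that $R=\max_z\dist(k_z,V)$ satisfies $\Gamma R\sqrt{2/q}\le\eps$. If $\nu=0$, put $\nu'=0$. Otherwise let $s_i=\operatorname{sign}\nu_i$, and apply Lemma~\ref{lem.sparse} to $p_i=|\nu_i|/\|\nu\|_1$ and $r_i=s_i(k_{x_i}-\Pi_Vk_{x_i})$. The $q$ linear quantities to be preserved are
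\[
\sum_iu_i,\qquad\sum_iu_is_iy_i,\qquad\sum_iu_is_i\Pi_Vk_{x_i}.
\]
Put $\nu_i'=\|\nu\|_1s_iu_i$. In both cases the support $S_+$ of $\nu'$ has fewer than $3q$ elements, and
\[
\|\nu'\|_1=\|\nu\|_1,\qquad y^\top\nu'=y^\top\nu,\qquad\Gamma\Big\|\sum_i(\nu_i'-\nu_i)k_{x_i}\Big\|_\cH\le\eps\|\nu\|_1.
\]
By \eqref{eq.weak} and the triangle inequality,
\[
C_{S_+}(x;\bd)\le G_{\bd}(\nu')\le G_{\bd}(\nu)+\eps\|\nu\|_1=C_I(x;\bd+\eps).
\]
Replacing $y$ by $-y$ gives a set $S_-$ that does the same for the lower bound. Adding samples can only shrink the interval, so $S_+\cup S_-$ is the required reduction.

\emph{Part (ii).} Let $M=32m$, $q=8(M+1)$ and $\rho=w_{263m}$. Since $q-1\le263m$, we have $0<\rho\le w_{q-1}$.

\emph{Step 1: well-conditioned points.} Choose $q$ points of $\Omega$ whose kernel matrix $K$ has maximal determinant. This determinant is positive, since $w_{q-1}>0$. Let $V_i$ be the span of the kernel functions at all chosen points but the $i$-th. Then $\det K$ is the Gram determinant of those $q-1$ functions times the squared distance of the $i$-th function to $V_i$. By maximality, this distance equals $\max_z\dist(k_z,V_i)\ge\rho$. Therefore $(K^{-1})_{ii}\le\rho^{-2}$ and $\operatorname{tr}K^{-1}\le q\rho^{-2}$.

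At least $q/2$ eigenvalues of $K$ are thus no smaller than $\rho^2/2$. So $K\succeq(\rho^2/2)P$ for an orthogonal projection matrix $P$ of rank $q/2$. By restricted invertibility, $P$ has a principal submatrix of order $q/8=M+1$ with least eigenvalue at least $1/8$. We obtain points $x,z_1,\dots,z_M$ whose kernel matrix has least eigenvalue at least $\lambda=\rho^2/16$. Note that
\begin{equation}
\eps\sqrt{M/\lambda}=\frac{4\sqrt{32}}{725}\,\Gamma\le\frac\Gamma{32}.
\label{eq.small}
\end{equation}

\emph{Step 2: the dataset.} Let $U$ be the span of $k_{z_1},\dots,k_{z_M}$. For $T\subset\{1,\dots,M\}$ with $|T|=m$, let $U_T$ be the span of the $k_{z_i}$, $i\in T$. If $g$ is a standard Gaussian vector in $U$, then $Y=\hn{\Pi_{U_T}g}^2$ and $Y'=\hn g^2-Y$ are independent chi-squared variables with $m$ and $31m$ degrees of freedom. Hence
\[
\Pr(Y\ge Y')\le\mathbb E\,e^{(Y-Y')/4}=2^{m/2}(2/3)^{31m/2}<e^{-5m}.
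\]
There are at most $(32e)^m<e^{5m}$ sets $T$. A union bound and a normalization give $f^\star\in U$ with
\begin{equation}
\hn{f^\star}=\Gamma,\qquad\hn{\Pi_{U_T}f^\star}^2\le\Gamma^2/2\quad\text{for all }|T|=m.
\label{eq.spread}
\end{equation}
The dataset has the two outputs $f^\star(z_i)\pm\bd$ at each $z_i$. It is admissible, and $\cF_I(\bd+\eps)$ consists of the $f$ with $\hn f\le\Gamma$ and $|f(z_i)-f^\star(z_i)|\le\eps$ for all $i$.

\emph{Step 3: the full interval is short.} Write $f^\star=\sum_i\alpha_ik_{z_i}$ and $r=k_x-\Pi_Uk_x=k_x-\sum_iu_ik_{z_i}$, and put $\pi=\hn r$. Step~1 gives $\lambda\|\alpha\|^2\le\Gamma^2$ and $\lambda(1+\|u\|^2)\le\pi^2$. By \eqref{eq.small},
\[
\eps\|\alpha\|_1\le\Gamma^2/32,\qquad\eps\|u\|_1\le\Gamma\pi/32.
\]
Let $f\in\cF_I(\bd+\eps)$ and $\Delta=f-f^\star$. From $\hn f\le\hn{f^\star}$ we get
\[
\hn\Delta^2\le-2\langle\Delta,f^\star\rangle_\cH=-2\sum_i\alpha_i\Delta(z_i)\le\Gamma^2/16.
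\]
Therefore $|\Delta(x)|\le\pi\hn\Delta+\eps\|u\|_1\le9\Gamma\pi/32$, and so $|E_I(x;\bd+\eps)|\le9\Gamma\pi/16$.

\emph{Step 4: every reduced interval is long.} Let $|S|\le m$, and choose $T$ with $|T|=m$ that covers the inputs used by $S$. The two functions
\[
\Pi_{U_T}f^\star\pm\frac{\Gamma}{\sqrt2}\,\frac r\pi
\]
agree with $f^\star$ at $z_i$ for $i\in T$. They have norm at most $\Gamma$ by \eqref{eq.spread}, because $r\perp U$. Hence both belong to $\cF_S(\bd)$. Since $r(x)=\pi^2$, we obtain $|E_S(x;\bd)|\ge\sqrt2\,\Gamma\pi>2\cdot9\Gamma\pi/16$. This proves (ii).

The lower bound in \eqref{eq.main} follows from (ii), and is trivial if $w_{263m}=0$. The upper bound is (i) with $N+2=\lfloor m/6\rfloor\ge m/12$. \qed

\emph{Proof of Remark~\ref{rem.necessity}.} Take $x=0$ and any distinct $z_1,\dots,z_M\in\Omega$ of norm at least $1/2$. Steps~2 and 4 use only the linear independence of the kernel functions, which holds for Mat\'ern kernels. A function in $\cF_I(\bd)$ has projection $f^\star$ onto $U$ and norm at most $\hn{f^\star}$, so it equals $f^\star$. Fix a smooth $\chi$ with $\chi(0)=1$ that vanishes for $\|v\|\ge1/2$. It belongs to $\cH$, which is a Sobolev space, and $\langle\chi,r\rangle_\cH=1$. Hence $\pi\ge1/\hn\chi$ for every $m$, and Step~4 gives the claim. \qed

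\subsection{Proof of Theorem~\ref{thm.env}}
\label{app.env}

Let $\hn f\le\Gamma$ and $g=f^{\{\|\xi\|\le1/h\}}$. By \eqref{eq.band}, $|f-g|\le\Gamma\omega(h)$ and $\|\nabla^2g\|\le L$. Since $\mu$ is a probability measure and $\omega(h)/h^2\ge\omega(1)$, we also have
\[
\|\nabla g\|\le\Gamma\Big(\int_{\|\xi\|\le1/h}\|\xi\|^4d\mu\Big)^{1/4}\le\Gamma\Big(\frac{\omega(h)}{h^2}\Big)^{1/2}=L\Big(\frac{h^2}{\omega(h)}\Big)^{1/2}\le\ell L.
\]
Lemma~\ref{lem.select} applies to $g$, with error $2Lh^2=2\Gamma\omega(h)$. Replacing $g$ by $f$ on both sides costs another $2\Gamma\omega(h)$. This proves (i).

For $h\le1$ the subset has at most $(A_1/h)^n$ elements, where $A_1\ge1$ depends only on $n$ and $\omega(1)$. If $m\ge A_1^n$, take $h=A_1m^{-1/n}$ and use $\omega(h)\le A_1^2\omega(m^{-1/n})$. If $m<A_1^n$, the empty set satisfies \eqref{eq.strong} with $\eps=2\Gamma$, while $\omega(m^{-1/n})\ge\omega(1)/A_1^2$. This gives the upper bound in (ii).

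The lower bound and (iii) need proof only for $\bd>0$. They follow from Lemmas~\ref{lem.peak} and \ref{lem.radial} with $h=m^{-1/n}$, $\bh=\infty$ and $\beta=\min\{\Gamma,\bd\}$, since $b(0)\le1$. \qed

\subsection{Proof of Theorem~\ref{thm.matern}}
\label{app.matern}

For $0<h\le1$, put
\[
\bh=\max\{h,(\bd/\Gamma)^{1/\tau}\}\in[h,1],\qquad\omega=\omega(h,\bh).
\]
Under $\mu$, the density of $\|\xi\|$ at $t\ge1$ is $\asymp t^{-2\tau-1}$. Therefore
\begin{equation}
\mu(\|\xi\|\ge1/\bh)\asymp\bh^{2\tau},\qquad\omega^2\asymp h^{2\tau}+h^4\int_{1/\bh}^{1/h}t^{3-2\tau}dt.
\label{eq.tails}
\end{equation}
Evaluating the integral shows that $\Gamma\omega$ is comparable to the right side of \eqref{eq.matern} in each of the three cases.

\emph{Lower bound.} Let $h=m^{-1/n}$. If $\bd\ge\Gamma h^\tau$, then $\bd=\Gamma\bh^\tau$. The function $b$ of Lemma~\ref{lem.radial} has $b(0)\le A\bh^\tau$ for a constant $A\ge1$. Taking $\beta=\Gamma/A$ gives $\eenv_m\gtrsim\Gamma\omega$.

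If $\bd<\Gamma h^\tau$, then $\bh=h$ and $\omega\asymp h^\tau$. The Mat\'ern RKHS on $\R^n$ is the Sobolev space of order $\tau+n/2$, with an equivalent norm \cite[Chapter~10]{wendland}. Fix a smooth $\chi$ supported in the open unit ball with $\chi(0)=1$. By scaling, the translates of $\chi(\cdot/h)$ have norm $\lesssim h^{-\tau}$. Lemma~\ref{lem.peak} then applies to $\varphi=c\,\Gamma h^\tau\chi(\cdot/h)$, with a small constant $c$, $u=0$ and $\gamma=c\,\Gamma h^\tau$.

\emph{Upper bound.} Fix $h\in(0,1]$ and any $f_0\in\cF_I(\bd)$, for instance the member of least norm. Divide $\Omega$ into $\lceil1/\bh\rceil^n$ equal cubes and assign each sample to one cube that contains it. Each cube with samples is treated separately. If $a$ is its lowest corner, we use the coordinates $t=(x-a)/\bh$, so that its inputs become points $t_i\in[0,1]^n$. Let $r=\lfloor\tau\rfloor+2$, and let $\mathcal P$ be the space of polynomials in $t$ of degree less than $r$.

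\emph{Step 1: samples that control polynomials.} The restrictions of $\mathcal P$ to the points $t_i$ form a space of some dimension $D\le\dim\mathcal P$. Choose $D$ polynomials whose restrictions are a basis. Then choose samples $i_1,\dots,i_D$ that maximize the modulus of the determinant of their evaluation matrix, that is, Fekete points. By Cramer's rule, the associated Lagrange polynomials $p_1,\dots,p_D\in\mathcal P$ satisfy
\begin{equation}
|p_l(t_i)|\le1,\qquad p(t_i)=\sum_{l=1}^Dp(t_{i_l})\,p_l(t_i)
\label{eq.fekete}
\end{equation}
for all $p\in\mathcal P$ and all samples $i$ of the cube. Put $i_1,\dots,i_D$ into $S$.

\emph{Step 2: a change of variables.} The set
\[
W=\big\{(t,s)\in[0,1]^n\times[-1,1]^D:\ s_l=p_l(t),\ l=1,\dots,D\big\}
\]
is semialgebraic of dimension at most $n$. The number and the degrees of its defining polynomials are bounded in terms of $n$ and $\tau$. The Yomdin--Gromov lemma covers it by the images of at most $J$ maps $\phi$, where $J$ depends only on $n$ and $\tau$. By \eqref{eq.fekete}, we can assign to each sample one of these maps and a point $v_i\in(0,1)^n$ with
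\[
\phi(v_i)=\big(t_i,p_1(t_i),\dots,p_D(t_i)\big).
\]
Put $\Theta=\Gamma(\bh/h)^2\omega$. For each $\phi$, run Algorithm~\ref{alg} on the pairs $(v_i,\,y_i-f_0(x_i))$ assigned to it. Use $h/\bh$ in place of $h$, $\ell=1$ and $L=A_0\Theta$, where the constant $A_0$ is fixed in Step~4. Add the selected samples to $S$. Over all cubes, $|S|\lesssim\bh^{-n}(\bh/h)^n=h^{-n}$.

\emph{Step 3: splitting a consistent model.} Let $f\in\cF_S(\bd)$ and $\Delta=f-f_0$, so that $\hn\Delta\le2\Gamma$. Write $\Delta=\Delta_0+\Delta_1+\Delta_2$ according to the frequency ranges
\[
\|\xi\|<1/\bh,\qquad1/\bh\le\|\xi\|\le1/h,\qquad\|\xi\|>1/h,
\]
and regard all these as functions of $t\in[0,1]^n$. The integrand defining $\omega^2$ is at least $(h/\bh)^4$, so \eqref{eq.tails} gives $\Gamma\bh^\tau\lesssim\Theta$.

Since $r>\tau$, \eqref{eq.band} bounds the derivatives of $\Delta_0$ of order $r$ by
\[
2\Gamma\bh^r\Big(\int_{\|\xi\|<1/\bh}\|\xi\|^{2r}d\mu\Big)^{1/2}\lesssim\Gamma\bh^\tau.
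\]
Let $p\in\mathcal P$ be the Taylor polynomial of $\Delta_0$ at $t=0$. Using $r\ge2$ for the first estimate and \eqref{eq.band} for the others,
\begin{equation}
\|\Delta_0-p\|_{C^2}\lesssim\Gamma\bh^\tau,\qquad|\Delta_1+\Delta_2|\lesssim\Gamma\bh^\tau,\qquad\|\Delta_1\|_{C^2}\lesssim\Theta,\qquad|\Delta_2|\le2\Gamma\omega.
\label{eq.pieces}
\end{equation}
The third estimate holds because $(\bh\|\xi\|)^{2j}\le(\bh/h)^4h^4\|\xi\|^4$ for $j\le2$ in the middle range.

Both $f$ and $f_0$ are consistent with the samples $i_l$, so $|\Delta(t_{i_l})|\le2\bd\le2\Gamma\bh^\tau$. The first two estimates in \eqref{eq.pieces} then give $|p(t_{i_l})|\lesssim\Gamma\bh^\tau\lesssim\Theta$.

\emph{Step 4: the discarded samples.} On $[0,1]^n\times[-1,1]^D$ define
\[
\Psi(t,s)=(\Delta_0-p+\Delta_1)(t)+\sum_{l=1}^Dp(t_{i_l})\,s_l.
\]
By Step~3, $\|\Psi\|_{C^2}\lesssim\Theta$. By the chain rule, each $g=\Psi\circ\phi$ satisfies $\|\nabla g\|\le A_0\Theta$ and $\|\nabla^2g\|\le A_0\Theta$, for a constant $A_0$ that depends only on the kernel and $n$. This is the constant used in Step~2. There is no circularity, since Step~3 used only the samples selected in Step~1.

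For a sample assigned to $\phi$, \eqref{eq.fekete} gives $g(v_i)=\Delta(t_i)-\Delta_2(t_i)$. Hence $g(v_i)-(y_i-f_0(x_i))$ differs from $f(x_i)-y_i$ by at most $2\Gamma\omega$. Lemma~\ref{lem.select} now yields, for every sample,
\[
|f(x_i)-y_i|\le\bd+4\Gamma\omega+2A_0\Theta(h/\bh)^2=\bd+(4+2A_0)\Gamma\omega.
\]
Thus \eqref{eq.strong} holds with $\eps\lesssim\Gamma\omega$ and $|S|\le(A_1/h)^n$, for a constant $A_1\ge1$.

If $m\ge A_1^n$, take $h=A_1m^{-1/n}$. This changes the right side of \eqref{eq.matern} by at most a constant factor. If $m<A_1^n$, that right side is $\gtrsim\Gamma$, and the empty set satisfies \eqref{eq.strong} with $\eps=2\Gamma$. \qed

\end{document}
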